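# Constrained Compressed Sensing with Permutation-Based Masks: Nearly Tight Bounds for Every Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many non-adaptive tests are needed to find $k$ reactive compounds among $n$ when sub-solutions must be prepared by thresholding $d$ physical properties, and each test reports the exact total activity of its sub-solution. This is the constrained compressed sensing problem suggested by Quint, Scott, Vinodchandran and Worley, with their permutation-based masks. Fix $d\ge2$, and let each test be a union of a constant number of intersections of a constant number (at least two) of masks. For random permutations, and more generally for independent property vectors of bounded density, we prove that the optimal number of tests is, with high probability,

$$(kn^2)^{1/(d+1)}+k\,(n/k)^{4/(3d)}$$

up to polylogarithmic factors, for every $1\le k\le n$. Two fractionations per test attain this bound without mixing, and nonnegative activities are then recovered in polynomial time. For $k\ge n^{2/(3d+2)}$, no choice of $d$ permutations beats random ones by more than a polylogarithmic factor.

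## 1 Introduction

A solution contains $n$ known compounds, at most $k$ of which react with a target. We wish to find the reactive ones by assaying few sub-solutions, all prepared in advance. Formally, the activities form an unknown vector $x\in\mathbb R_{\ge0}^n$ with at most $k$ nonzero entries. The sub-solutions are the rows of a matrix $A\in\{0,1\}^{m\times n}$, and $x$ must be determined from $b=Ax$. With arbitrary rows, $O(k\log n)$ tests suffice.

**Our Motivation.** Quint et al. [13] observed that fractionation cannot produce arbitrary rows. They model a fractionation as a *mask*, and allow only small unions of small intersections of masks. Their analysis concerns yes/no assays and masks with independent random bits. They single out masks obtained by thresholding random permutations as more realistic, and leave their analysis open. They also suggest a compressed sensing version of their problem.

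A laboratory has few properties to separate on, and the chemical data in [13] have six. With a fixed number of properties, yes/no assays need almost $n$ tests once $k$ is polylogarithmic (Proposition 5.1). We therefore ask what quantitative assays can achieve.

**The Model.** Each compound $c$ has a known property vector $p(c)\in[0,1)^d$, with no ties in any coordinate. A mask is a set $\{c:p_i(c)\ge\theta\}$ or its complement, for any threshold $\theta$. A test is a union of at most $s_\cup$ sets, each an intersection of at most $s_\cap$ masks. Let $m^*$ be the least number of tests for which $Ax$ determines every nonnegative $k$-sparse $x$.

We say that the properties are *random* if the vectors $p(c)$ are i.i.d. with density at most $\rho$. The uniform density gives $d$ independent random permutations, and other densities allow correlated properties. Throughout, $d\ge2$, $s_\cap$, $s_\cup$ and $\rho$ are constants, and implied constants may depend on them. Logarithms are binary, and a tilde hides powers of $\log n$. The abbreviation w.h.p. means with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$.

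**Our Results.** Put

$$\Phi=(kn^2)^{1/(d+1)}+k\,(n/k)^{4/(3d)}.$$

Our main result, Theorem 5.3, is that $m^*=\tilde\Theta(\Phi)$ w.h.p. for random properties, $s_\cap\ge2$ and every $1\le k\le n$. It comes with the following conclusions.

- For $d=2$ the answer is $\tilde\Theta(k^{1/3}n^{2/3})$. For $d\ge3$ there is a transition at $k=n^{2/(3d+2)}$, above which the second term dominates.
- The upper bound uses only $s_\cap=2$ and $s_\cup=1$, so any constant number of further steps gains at most a polylogarithmic factor. In contrast, single masks need $\tilde\Omega(k(n/k)^{2/d})$ tests once $k$ exceeds a constant times $\log n$.
- In that same range of $k$, the lower bound $\tilde\Omega(k(n/k)^{4/(3d)})$ holds for *every* choice of property vectors.

These results assume noiseless outcomes. Recovery takes polynomial time, while our construction of the tests takes time $n^{O(\log n)}$.

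Section 2 reviews earlier work and Section 3 gives the algorithms. Section 4 analyzes them, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background and Related Work

Constraints imposed by a graph have been studied for group testing [3] and for compressed sensing [15]. Wang et al. [15] show that recovering signed $k$-sparse vectors from interval sums takes exactly $n+1-\lfloor(n+1)/(k+1)\rfloor$ tests, so a single property gives little saving.

Berendsohn and Kozma [2] study yes/no tests given by axis-parallel boxes. They give polynomial upper and lower bounds for optimally placed points, and suggest studying random points. The closest result to ours is due to Har-Peled and Jones [9], who show that $\tilde\Theta(n^{2/(d+1)})$ hyperplanes are necessary and sufficient to separate $n$ random points. This is essentially our case $k=1$. We borrow their ideas of treating a few exceptional points individually and of deriving a lower bound from close pairs.

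Our analysis concerns sets that meet many rectangles an even number of times. These are even covers in a hypergraph. Feige [5] conjectured how dense a hypergraph without small even covers can be. This *hypergraph Moore bound* was proved up to logarithmic factors by Guruswami, Kothari and Manohar [8], using the Kikuchi graphs of [16]. It was simplified by Hsieh, Kothari and Mohanty [10] and sharpened in [1, 14]. Our second lower bound adapts the argument of [8, 10] to real coefficients and additional constraints.

The main work is the upper bound. For independent random columns, small even covers are excluded by a routine count (see, e.g., [12]). Here rectangles of different shapes reuse the same coordinates, so their parities are strongly dependent. We first count even sets in the plane, and then combine the coordinate planes by Finner's inequality [6].

## 3 Generation and Recovery Algorithms

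Let $\mu=2^L$ be the least power of two that is at least $\Phi\log^Cn$, where $C$ is a sufficiently large constant. Thus $L=\Theta(\log n)$.

For $i\ne j$, an *$(i,j)$-rectangle* is obtained by prescribing the first $a$ binary digits of property $i$ and the first $L-a$ digits of property $j$, for some $0\le a\le L$. When $a=L$ we call it a *slab* of property $i$.

**Definition 1.** A set of compounds is *$(i,j)$-even* if every $(i,j)$-rectangle contains an even number of its members. It is *even* if it is $(i,j)$-even for all $i\ne j$. For $\emptyset\ne I\subsetneq[d]$, it is *$I$-even* if it is $(i,j)$-even for all $i\in I$ and $j\notin I$.

A set is *bad* if it has at most $L$ members and is a minimal nonempty $I$-even set for some $I$. A compound in a bad set is *exceptional*. A set with no bad subset is *clean*.

**Algorithm 1 (generation).**

1. For all $i<j$, $0\le a\le L$, and integers $0\le\alpha<2^a$ and $0\le\beta<2^{L-a}$, include the test $\{p_i\ge\alpha2^{-a}\}\cap\{p_j\ge\beta2^{a-L}\}$.
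2. Find the exceptional compounds by exhaustive search. For each one, include two masks of property 1 that differ only in that compound.

By inclusion–exclusion, the rows of the resulting matrix $A$ span the indicator of every rectangle and of every exceptional compound.

**Algorithm 2 (recovery).**

1. Compute from $b$ the total activity of every slab.
2. Let $S$ be the set of compounds whose $d$ slabs all have positive activity.
3. Solve $Ax=b$ for a vector $x$ supported on $S$.

Step 2 is the usual elimination rule of group testing, also used in [13].

## 4 Theoretical Analysis

We show that few compounds are exceptional and that no small nonempty set is both clean and even. Linear independence of small sets of columns then follows by reduction modulo 2.

In the lemmas we work with a *random $J$-tuple*: $J$ points indexed by $[J]$, each having $d$ independent uniform $L$-bit coordinates. Here $J\ge2$ is even, as is the size of every $(i,j)$-even set. Constants in $L^{O(J)}$ do not depend on $J$ or $C$.

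Let $P_i(a)$ be the partition of $[J]$ by the first $a$ bits of coordinate $i$. We write $|P|$ for the number of blocks of $P$, $\wedge$ for the common refinement, and $\vee$ for the finest common coarsening. Perfect matchings are regarded as partitions. Thus a tuple is $(i,j)$-even when all blocks of all the partitions $P_i(a)\wedge P_j(L-a)$ have even size.

For any $a$ and $a'$, the partition $P_i(a')\wedge P_j(L-a')$ refines $P_i(a)$ or $P_j(L-a)$. This gives the *splitting rule*:

> In an $(i,j)$-even tuple, every union of blocks of $P_i(a)\vee P_j(L-a)$ is $(i,j)$-even.

### 4.1 Partitions and Exceptional Compounds

**Lemma 4.1.**

(a) Any two partitions satisfy $|P|+|Q|\le|P\wedge Q|+|P\vee Q|$.

(b) If $N_1,\dots,N_d$ are partitions of $[J]$ into blocks of even size, and $N_{d+1}=N_1$, then

$$\sum_{i=1}^d|N_i\vee N_{i+1}|\le(d-2)J/2+2\,|N_1\vee\dots\vee N_d|.$$

For three perfect matchings, (b) is the familiar bound on the Euler characteristic of a surface.

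**Proof.** (a) The bipartite intersection graph of the blocks has $|P|+|Q|$ vertices, $|P\wedge Q|$ edges and $|P\vee Q|$ components.

(b) Let $V_i\subseteq\mathbb F_2^J$ consist of the vectors constant on the blocks of $N_i$. Each $V_i$ is self-orthogonal, and intersections of these spaces correspond to joins of partitions. Put

$$U_i=V_1\cap\dots\cap V_i,\qquad D_i=V_i\cap(V_1+\dots+V_{i-1}).$$

The map $(u_i)\mapsto(u_{i-1}+u_i)$ from $\bigoplus(V_i\cap V_{i+1})$ to $\bigoplus V_i$ has kernel isomorphic to $U_d$. Its image lies in the space of tuples with sum zero, which has dimension $\sum_{i\ge2}\dim D_i$. So the left side of (b) is at most $\dim U_d+\sum_{i\ge2}\dim D_i$.

We have $D_2=U_2$. For $i\ge3$, the space $D_i+U_{i-1}$ is self-orthogonal and $D_i\cap U_{i-1}=U_i$. Hence $\dim D_i\le J/2+\dim U_i-\dim U_{i-1}$. Summing proves (b). ∎

**Lemma 4.2.** For random properties, w.h.p. at most $\mu$ compounds are exceptional.

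**Proof.** Consider a minimal $I$-even $J$-tuple with $J\le L$. Fix $a$, and put $N_i=P_i(a)$ for $i\in I$ and $N_j=P_j(L-a)$ for $j\notin I$. By the splitting rule, the join of these partitions has one block.

Order the coordinates so that each, after the first, is preceded by one on the other side of $I$. The meet of each $N_j$ with the join of its predecessors then has at most $J/2$ blocks. Lemma 4.1(a) gives $\sum_i|N_i|\le(d-1)J/2+1$. Summing over $a$,

$$\sum_{i=1}^d\sum_{a=0}^L|P_i(a)|\le(L+1)\big((d-1)J/2+1\big).$$

The chain $P_i(0),\dots,P_i(L)$ has at most $(J(L+1))^J$ possible values: for each point, specify an earlier point with the longest common prefix, and the length of that prefix. A given chain has probability at most $2^{\sum_{a=1}^L(|P_i(a)|-J)}$. So a random $J$-tuple is bad with probability at most $L^{O(J)}\mu^{1-(d+1)J/2}$.

A density bounded by $\rho$ multiplies this by at most $\rho^J$. The expected number of exceptional compounds is therefore at most

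$$\mu\sum_{J\ge2}\big(L^{O(1)}n\,\mu^{-(d+1)/2}\big)^J=o(\mu)$$

for large $C$. Apply Markov's inequality. ∎

We next measure how far a tuple splits in each coordinate plane. Put

$$\ell=\lceil\log(JL)\rceil,\qquad W=\{a\in\mathbb Z:3\ell/2<a<L-3\ell/2\},\qquad\Gamma_{ij}=\sum_{a\in W}|P_i(a)\vee P_j(L-a)|.$$

The set $W$ is invariant under $a\mapsto L-a$, so $\Gamma_{ij}=\Gamma_{ji}$. Also $L-3\ell-1\le|W|\le(L-3\ell)_+$, where $y_+=\max(y,0)$.

**Lemma 4.3.** Every clean even $J$-tuple satisfies

$$\frac1{d-1}\sum_{i<j}\Gamma_{ij}\le\frac{(d-2)J}{4}|W|+J.$$

**Proof.** For any $a$ and $\emptyset\ne I\subsetneq[d]$, the blocks of

$$\bigvee_{i\in I}P_i(a)\ \vee\ \bigvee_{j\notin I}P_j(L-a)$$

are $I$-even by the splitting rule. Since the tuple is clean, there are at most $J/L$ of them.

Put $a_i=a$ for odd $i$ and $a_i=L-a$ for even $i$. Let $N_i=P_i(a_i)$ for $2\le i\le d$, and let $N_1$ be the finer of $P_1(a)$ and $P_1(L-a_d)$. The join of the $N_i$ has the form above. Reading $P_{d+1}$ as $P_1$, Lemma 4.1(b) gives

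$$\sum_{i=1}^d|P_i(a_i)\vee P_{i+1}(L-a_i)|\le\sum_{i=1}^d|N_i\vee N_{i+1}|\le(d-2)J/2+2J/L.$$

Summing over $a\in W$ yields $\sum_i\Gamma_{i,i+1}\le(d-2)J|W|/2+2J$. Average this over all orderings of the coordinates. ∎

### 4.2 Even Sets in the Plane

In this subsection there are only two coordinates. For a partition $Q$ of $[J]$, define

$$r_i(a)=|Q|-|Q\vee P_i(a)|,\qquad R_Q=\sum_{\ell<a\le L}\big(r_1(a)+r_2(a)\big).$$

Thus $R_Q$ measures the long prefixes shared between different blocks of $Q$. Applying Lemma 4.1(a) to $Q\vee P_1(a)$ and $Q\vee P_2(L-a)$ gives

$$r_1(a)+r_2(L-a)\ge|Q|-|P_1(a)\vee P_2(L-a)|.\tag{4.1}$$

Call an event *$Q$-invariant* if it is preserved when one string is added, bitwise modulo 2, to one coordinate of all the points in one block of $Q$.

**Lemma 4.4.** If $E$ is $Q$-invariant, then $\mathbb E[\mathbf 1_E2^{R_Q}]\le4^J\Pr(E)$.

**Proof.** A *link of level $a$* in coordinate $i$ asserts that two specified points share their first $a$ bits. Going down from level $L$ to level $\ell+1$, greedily choose true links that form a forest $F_i$ on the blocks of $Q$. Exactly $r_i(a)$ of them have level at least $a$. Hence $R_Q$ is the sum of $a-\ell$ over the links of $F_1$ and $F_2$, where $a$ is the level of the link.

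Conditioned on $E$, the law of the tuple is unchanged by independent uniform shifts of the blocks. So the links of two fixed forests all hold with conditional probability $\prod2^{-a}$. It follows that

$$\mathbb E[2^{R_Q}\mid E]\le\Big(\sum_F2^{-\ell|F|}\Big)^2,$$

where $F$ ranges over forests of links. A forest can be oriented so that each point is the tail of at most one link. The sum is thus at most $(1+JL2^{-\ell})^J\le2^J$. ∎

The next proof uses only rectangle shapes spaced $\ell$ apart. This spacing was suggested by Latała's moment estimates for Gaussian chaos [11], although we do not use those estimates.

**Lemma 4.5.** A random planar $J$-tuple is a minimal nonempty even set with probability at most $L^{O(J)}\mu\,(J/\mu)^{3J/2}$.

**Proof.** Let $w=\lceil L/\ell\rceil$, $a_0=0$, and $a_h=L-(w-h)\ell$ for $1\le h\le w$. Note that $0<a_1\le\ell$. For perfect matchings $\mathbf M=(M_0,\dots,M_w)$ of $[J]$, let $E_{\mathbf M}$ be the event that each $M_h$ refines $P_1(a_h)\wedge P_2(L-a_h)$. Every even tuple lies in some $E_{\mathbf M}$.

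Let $Q=M_0\vee\dots\vee M_w$ and $q=|Q|$, and put

$$X_h=|M_h\vee\dots\vee M_w|,\qquad Y_h=|M_0\vee\dots\vee M_h|,\qquad\delta_h=J/2-|M_{h-1}\vee M_h|.$$

Counting free bits gives $\Pr(E_{\mathbf M})=2^{f-2LJ}$, where

$$f=\sum_{h=1}^w(a_h-a_{h-1})(X_h+Y_{h-1}).$$

The partitions counted by $X_{h-1}$ and $Y_h$ both coarsen $M_{h-1}\vee M_h$, and their join is $Q$. So Lemma 4.1(a) gives $X_{h-1}+Y_h\le J/2-\delta_h+q$. Since $X_0=Y_w=q$ and $X_w=Y_0=J/2$,

$$\sum_{h=1}^w(X_h+Y_{h-1})\le w(J/2+q)+J-2q-\sum_h\delta_h.$$

All weights $a_h-a_{h-1}$ equal $\ell$ except the first, which falls short by $w\ell-L$. Using $X_1+Y_0\ge J/2+q$, we get

$$\Pr(E_{\mathbf M})\le\mu^{-3J/2}\,2^{\ell J+(L-2\ell)q-\ell\sum_h\delta_h}.$$

In a minimal even tuple, every $P_1(a)\vee P_2(L-a)$ has one block. Summing (4.1) over $\ell<a<L-\ell$ then gives $R_Q\ge(L-2\ell-1)(q-1)$. The event $E_{\mathbf M}$ is $Q$-invariant, so Lemma 4.4 and Markov's inequality give

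$$\Pr(E_{\mathbf M}\text{ holds and the tuple is minimal even})\le8^J\mu^{1-3J/2}\,2^{\ell J-\ell\sum_h\delta_h}.$$

It remains to sum over $\mathbf M$. There are at most $J^{J/2}$ choices of $M_0$. Given $M_{h-1}$, build $M_h$ by following alternating paths. When $u$ pairs of $M_{h-1}$ are untouched, there is one way to close the current cycle and there are $2u$ ways to extend it. Hence

$$\sum_{M_h}2^{-\ell\delta_h}=\prod_{u=0}^{J/2-1}(1+2u2^{-\ell})\le e^{J/(2L)}.$$

Since $w\le L$ and $2^\ell\le2JL$, the lemma follows. ∎

Non-minimal even tuples can be much more likely. The next lemma accounts for the excess. Let $\tau_{ij}$ be the number of two-element sets that are blocks of both $P_i(L)$ and $P_j(L)$.

**Lemma 4.6.** For a random planar $J$-tuple,

$$\mathbb E\big[\mathbf 1_{\rm even}\,2^{-\Gamma_{12}-\ell\tau_{12}}\big]\le L^{O(J)}(J/\mu)^{3J/2}.$$

**Proof.** Let $E_Q$ be the event that every block of $Q$ is a minimal even set. It is $Q$-invariant, and every even tuple lies in some $E_Q$. Suppose that $Q$ has $q$ blocks, of which $t$ have size two. We claim that on $E_Q$,

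$$(L-3\ell)q+\ell t\le\Gamma_{12}+\ell\tau_{12}+R_Q+J.\tag{4.2}$$

Let $u=r_1(L)+r_2(L)$. The points of a two-element block agree in all bits. Such a block is counted by $\tau_{12}$ unless it merges with another block in some $Q\vee P_i(L)$. Thus $t\le\tau_{12}+2u$. Also, every level $\ell<a\le L$ contributes at least $u$ to $R_Q$.

If $L\ge3\ell$, at least $2\ell$ of these levels lie outside $W$. Summing (4.1) over $W$ gives

$$R_Q\ge(L-3\ell-1)q-\Gamma_{12}+2\ell u,$$

which proves (4.2). If $L<3\ell$, then $q\ge t$ shows that the left side of (4.2) is at most

$$(L-2\ell)_+(\tau_{12}+2u)\le\ell\tau_{12}+(L-\ell)_+u\le\ell\tau_{12}+R_Q.$$

This proves the claim. By Lemma 4.4,

$$\mathbb E\big[\mathbf 1_{E_Q}2^{-\Gamma_{12}-\ell\tau_{12}}\big]\le8^J\mu^{-q}\,2^{\ell(3q-t)}\Pr(E_Q).\tag{4.3}$$

We now sum $\Pr(E_Q)$ over the partitions with given $q$ and $t$. There are at most $2^J$ ordered lists $(J_1,\dots,J_q)$ of even block sizes. By Lemma 4.5, each list contributes at most

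$$\frac{J!}{q!}\prod_{h=1}^q\frac{L^{O(J_h)}\mu\,(J_h/\mu)^{3J_h/2}}{J_h!}\le L^{O(J)}\mu^{q-3J/2}J^{J-q}\prod_hJ_h^{J_h/2}.$$

For $J_h\ge4$ we have $J_h^{J_h/2}\le2^{J_h}J^{J_h/2-2}$, so the last product is at most $2^JJ^{J/2-2q+t}$. Therefore

$$\sum_Q\Pr(E_Q)\le L^{O(J)}(J/\mu)^{3J/2}\mu^qJ^{t-3q}.$$

Combine this with (4.3), use $2^\ell\le2JL$, and sum over $q$ and $t$. ∎

### 4.3 Combining the Planes

For perfect matchings $M_1,\dots,M_d$ of $[J]$, let $t_{ij}$ be the number of pairs common to $M_i$ and $M_j$. Let $z_{ij}$ be the number of *long* cycles of $M_i\cup M_j$, meaning those of length at least four. Put

$$\sigma(\mathbf M)=\frac1{d-1}\sum_{i<j}(2t_{ij}+z_{ij}).$$

**Lemma 4.7.** Summing over the tuples $\mathbf M$ in which no pair lies in all $d$ matchings,

$$\sum_{\mathbf M}J^{\sigma(\mathbf M)}\le2^{O(J)}J^{dJ/2}.$$

**Proof.** Fix an ordering of $[d]$, with first element $i_0$. An edge of $M_j$ is a *copy* if it lies in an earlier matching. In each long cycle of $M_{i_0}\cup M_j$ that has an $M_j$-edge which is not a copy, mark one such edge as *closing*. Copies and closing edges are *forced*.

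At most $(d+1)^{dJ}J^{dJ/2-F}$ tuples have exactly $F$ forced edges. To see this, record for each $j$ and each point whether its $M_j$-edge is unforced, closing, or a copy from a specified matching. Then specify the unforced edges, with at most $J$ choices each. The copies are determined in order. Each closing edge is also determined, since it joins the two ends of an alternating path.

It suffices to show that for each $\mathbf M$, a uniformly random ordering has $\mathbb EF\ge\sigma(\mathbf M)$. For each distinct edge $e$ that occurs, let $h_e\in[1,d-1]$ be the number of matchings containing it. The number of copies is $\sum_e(h_e-1)$, and $\sum_{i<j}2t_{ij}=\sum_eh_e(h_e-1)$.

In each long cycle of each $M_i\cup M_j$, choose adjacent edges $e\in M_i$ and $f\in M_j$, and assign the cycle to $e$. No matching contains both edges, so $h_f\le d-h_e$. The cycle has a closing edge if $i$ comes first overall and $j$ comes first among the matchings containing $f$. The same holds with $(i,e)$ and $(j,f)$ exchanged. These disjoint events have total probability

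$$\frac1{dh_f}+\frac1{dh_e}\ge\frac1{h_e(d-h_e)}.$$

Let $z_e\le h_e(d-h_e)$ be the number of cycles assigned to $e$. Then

$$\mathbb EF-\sigma(\mathbf M)\ge\sum_e\Big(h_e-1+\frac{z_e}{h_e(d-h_e)}-\frac{h_e(h_e-1)+z_e}{d-1}\Big).$$

Since $h_e(d-h_e)\ge d-1$, each term is nonincreasing in $z_e$. Each term vanishes at $z_e=h_e(d-h_e)$, so the sum is nonnegative. ∎

**Theorem 4.1.** Let the properties be random, let $1\le k\le n$, and put $K=2dkL$. W.h.p., Algorithm 1 produces $\tilde O(\Phi)$ tests, each an intersection of at most two masks, and every set of at most $K$ columns of $A$ is linearly independent.

In particular, the tests determine every $k$-sparse real vector, whatever its signs.

**Proof.** By Lemma 4.2, w.h.p. there are at most $\binom d2(L+1)\mu+2\mu$ tests.

We bound the probability that a random $J$-tuple is clean and even. We use the following case of Finner's inequality [6]: if $\xi_1,\dots,\xi_d$ are independent and $f_{ij}=f_{ij}(\xi_i,\xi_j)\ge0$, then

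$$\mathbb E\prod_{i<j}f_{ij}^{1/(d-1)}\le\prod_{i<j}(\mathbb Ef_{ij})^{1/(d-1)}.$$

Let $\xi_i$ consist of the $i$th coordinates of the points together with a perfect matching $\mathsf M_i$. This matching is chosen uniformly among those refining $P_i(L)$, independently for each $i$, and is undefined if there is none. For fixed $\mathbf M$, put

$$f_{ij}=\mathbf 1\big[(i,j)\text{-even},\ \mathsf M_i=M_i,\ \mathsf M_j=M_j\big]\,2^{-\Gamma_{ij}-\ell\tau_{ij}}.$$

The expectation of $f_{ij}$ is unchanged when $(M_i,M_j)$ is relabeled by a permutation of $[J]$. A permutation preserving both matchings is determined by the image of one point in each component of their union. So there are at least $J!/J^{t_{ij}+z_{ij}}$ distinct relabelings, and Lemma 4.6 gives

$$\mathbb Ef_{ij}\le L^{O(J)}(J/\mu)^{3J/2}J^{t_{ij}+z_{ij}-J}.$$

Suppose that the tuple is clean and even, and that its matchings are $\mathbf M$. No pair lies in all the matchings, since such a pair would be bad. Also $\tau_{ij}\le t_{ij}$. By Lemma 4.3,

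$$1\le L^{O(J)}\,2^{(d-2)J|W|/4}\,J^{\sum_{i<j}t_{ij}/(d-1)}\prod_{i<j}f_{ij}^{1/(d-1)}.$$

Take expectations, apply Finner's inequality, and sum over $\mathbf M$ using Lemma 4.7. Since $2^{|W|}\le\max(1,\mu/J^3)$, we obtain

$$\begin{aligned}\Pr(\text{clean and even})&\le L^{O(J)}\,2^{(d-2)J|W|/4}(J/\mu)^{3dJ/4}J^{-dJ/2}\sum_{\mathbf M}J^{\sigma(\mathbf M)}\\&\le L^{O(J)}\max\big\{(J/\mu)^{3d/4},\ J^{3/2}\mu^{-(d+1)/2}\big\}^J.\end{aligned}$$

Multiply by $\rho^J\binom nJ\le(e\rho n/J)^J$. For $J\le K$ and large $C$, the expected number of clean even sets of $J$ compounds is at most

$$\Big(L^{O(1)}\max\big\{(n/k)(k/\mu)^{3d/4},\ nk^{1/2}\mu^{-(d+1)/2}\big\}\Big)^J\le(\log n)^{-J}.$$

So w.h.p. no nonempty set of at most $K$ compounds is clean and even.

Finally, suppose that at most $K$ columns are dependent. Then $Az=0$ for an integer vector $z$ supported on them whose entries have greatest common divisor one. This vector vanishes on the exceptional compounds and sums to zero on every rectangle. The positions of its odd entries form a nonempty clean even set, a contradiction. ∎

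**Theorem 4.2.** For random properties, w.h.p. Algorithm 2 recovers every nonnegative $k$-sparse vector in polynomially many arithmetic operations.

**Proof.** By nonnegativity, $S$ contains the support of $x$, and each property has at most $k$ positive slabs. Choose $k$ slabs for each property, in at most $\mu^{dk}$ ways. The region that they define has probability at most $\rho(k/\mu)^d\le\rho k/n$. So the probability that some such region contains $K$ compounds is at most

$$\mu^{dk}(e\rho k/K)^K\le2^{dkL-K}=o(1).$$

Hence w.h.p. $|S|\le K$ for every $x$. By Theorem 4.1, the system in Step 3 has a unique solution. ∎

## 5 Lower Bounds

A matrix fails if its kernel contains a nonzero vector with at most $k$ positive and at most $k$ negative entries. In particular, $m^*\ge k$. We exhibit two kinds of kernel vectors, one for each term of $\Phi$. Put $s=s_\cap s_\cup$, which bounds the number of thresholds in a test.

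### 5.1 Close Pairs

**Theorem 5.1.** For random properties and $1\le k\le n$, w.h.p. $m^*=\Omega\big((kn^2)^{1/(d+1)}/\log n\big)$.

**Proof.** Let $G=\lceil(kn^2\log n)^{1/(d+1)}\rceil$. Since $m^*\ge k$, we may assume that $G\ge k$. Divide the range of property 1 into $\lceil G/k\rceil$ equal *strips*, and every other range into $G$ equal intervals. This gives $\nu=\Theta(G^d/k)$ cells. A pair of compounds is *close* if both lie in one cell.

A given pair is close with probability between $1/\nu$ and $\rho/\nu$. So the number of close pairs has mean $\lambda=\Theta(G/\log n)$, where $\lambda\to\infty$ and $\lambda=o(n)$. Its variance is $O(\lambda+\lambda^2/n)$.

Discard a close pair if any of the following holds:

- It shares a compound with another close pair.
- It shares an interval of some property $i\ge2$ with a close pair disjoint from it.
- Its strip contains at least $k$ close pairs disjoint from it.

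Given the position of the pair, these events have probabilities $O(\lambda/n)$, $O(\lambda/G)$ and $O(\lambda/G)$, the last by Markov's inequality. All three are $o(1)$. By the inequalities of Chebyshev and Markov, w.h.p. at least $\lambda/2$ pairs remain. They are disjoint, each strip has at most $k$ of them, and each interval has at most one.

Now take any $m$ tests with $sm<\lambda/2$. Assign each occurrence of a threshold of property 1 to the strip containing it. Assign each other threshold occurrence to the strip of the remaining pair in its interval, if there is one. A test can separate a remaining pair only if one of its thresholds is assigned to the strip of that pair.

Some strip has more pairs than assigned thresholds. The vectors $A(\mathbf 1_c-\mathbf 1_{c'})$, over its pairs $\{c,c'\}$, are therefore dependent. This gives a kernel vector with at most $k$ entries of each sign. ∎

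### 5.2 Crowded Cells

The second obstruction is a box that holds many compounds, and on which most tests depend on only one property. To exploit it we need a variant of the hypergraph Moore bound. The bucketing, the state graph and the edge deletion below follow [8, 10]. The final count is the edge-isoperimetric argument used for locally decodable codes in [7].

**Lemma 5.1.** There is a constant $C_1=C_1(d)$ with the following property. Let $2d\le r\le v$ be integers. Let $H$ be a list of $N\ge C_1r(v/r)^{d/2}\log v$ tuples in $[v]^d$, and let $\Psi\in\{0,1\}^{r\times H}$. Then some nonzero $z\in\mathbb R^H$ with at most $C_1r\log v$ nonzero entries satisfies

$$\Psi z=0\qquad\text{and}\qquad\sum_{e:\,e_i=y}z_e=0\quad\text{for all }i\in[d],\ y\in[v].$$

**Proof.** *Buckets.* Put $\eta=r/v$ and $g_t=\lceil\eta^{t-d/2}\rceil$. Process the nonempty sets $T\subseteq[d]$ in order of decreasing size. While $2g_{|T|}$ remaining tuples agree on $T$, remove them as a *$T$-bucket*.

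At most $2g_1v\le4r\eta^{-d/2}\le N/2$ tuples are left. So for some $T$, of size $t$, the $T$-buckets contain at least $N/2^{d+1}$ tuples. We use only these buckets. Because larger sets were processed first, a bucket has at most $2g_{t+j}$ tuples with prescribed values in $j$ further coordinates.

If $t=d$, the buckets are pairs of equal tuples. Some combination of $r+1$ of their differences lies in the kernel of $\Psi$, and we are done. Otherwise, split $[d]\setminus T$ into sets $U$ and $U'$ of sizes $\lceil(d-t)/2\rceil$ and $\lfloor(d-t)/2\rfloor$. Split each bucket into two equal halves, numbered 1 and 2.

*States and moves.* A *state* is an $r$-subset of $V=\{1,2\}\times[d]\times[v]$. For a tuple $e$ in half $h$, put $e[U]=\{(h,i,e_i):i\in U\}$, and define $e[U']$ likewise. Define a linear map by $\Lambda\mathbf 1_e=\mathbf 1_{e[U']}-\mathbf 1_{e[U]}$.

A *move* is a vector $\mathbf 1_e-\mathbf 1_f$, where $e$ and $f$ lie in opposite halves of one bucket. It is *applicable* at a state that contains $e[U]\cup f[U']$ and avoids $e[U']\cup f[U]$. Adding its image under $\Lambda$ then gives another state, at which the opposite move is applicable. This defines a multigraph on the states.

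There are $\Omega(Ng_t)$ moves, and each is applicable at an $\Omega(\eta^{d-t})$ fraction of the states. So the average degree is $\Omega(N\eta^{d/2})$.

*Edge deletion.* Take a uniform state at which $\mathbf 1_e-\mathbf 1_f$ is applicable. Since $U\ne\emptyset$, any applicable move involving $e$ or $f$ has one of two forms. It is $\mathbf 1_e-\mathbf 1_{f'}$ with $f'[U']$ in the state, or $\mathbf 1_{e'}-\mathbf 1_f$ with $e'[U]$ in the state.

Any $j$ further specified elements of $V$ lie in the state with probability at most $\eta^j$. Classify $f'$ by its agreements with $f$ on $U'$, and $e'$ by its agreements with $e$ on $U$. The expected number of these moves is at most

$$\sum_{S\in\{U,U'\}}\ \sum_{j=0}^{|S|}\binom{|S|}j\,2g_{t+j}\,\eta^{|S|-j}=O(1),$$

because $t+|S|\ge d/2$.

Delete an edge if, at either end, more than $\Delta$ applicable moves share a tuple with it. By Markov's inequality, a constant $\Delta=\Delta(d)$ keeps at least half of the edges. Pass to a nonempty subgraph of minimum degree $D=\Omega(N\eta^{d/2})=\Omega(C_1r\log v)$.

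*Ball growing.* Fix a state of this subgraph. Let $Z_j\subset\mathbb Z^H$ be the set of sums of moves along walks of length at most $j$ from it. The sum $z$ determines the end of the walk through $\Lambda z$. Choose an integer $R=O(r\log v)$ with $(2dv)^r(2R+1)^r<2^R$. Then $(\Lambda z,\Psi z)$ takes fewer than $2^R$ values on $Z_R$.

Suppose that two members of $Z_R$ have the same value. Their difference has at most $4R$ nonzero entries and is annihilated by $\Psi$ and $\Lambda$. The equation $\Lambda z=0$ gives the required sums for $i\notin T$. The sums for $i\in T$ vanish because every move sums to zero on every bucket. So the difference is the desired vector.

Otherwise $|Z_R|<2^R$, so $|Z_{j+1}|\le2|Z_j|$ for some $j<R$. Join two members of $Z_{j+1}$ when they differ by the move on an edge of the subgraph between their end states. This graph has at least $D|Z_{j+1}|/4$ edges. At each vertex, at most $\Delta$ edges change any one coordinate.

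Split $Z_{j+1}$ into two nonempty parts by the value of some coordinate, and continue recursively. Each split cuts at most $\Delta$ edges per vertex of the smaller part. A vertex is in the smaller part at most $R$ times, so there are at most $\Delta R|Z_{j+1}|$ edges. Hence $D\le4\Delta R$, which is false for large $C_1$. ∎

**Theorem 5.2.** Let $4dC_1\log n\le k\le n$. For every choice of property vectors,

$$m^*=\Omega\big(k(n/k)^{4/(3d)}/\log n\big).$$

If $s_\cap=s_\cup=1$, then $m^*=\Omega\big(k(n/k)^{2/d}/\log n\big)$.

**Proof.** Take a successful design with $m$ tests. We may assume that $k\le m\le n$ and that $n$ is large. Put

$$\bar m=s^2m,\qquad r=\Big\lfloor\frac k{2C_1\log n}\Big\rfloor,\qquad g=\big\lceil\sqrt{\bar m/r}\,\big\rceil,\qquad v=\big\lceil\sqrt{\bar mr}\,\big\rceil+1.$$

Then $2d\le r\le v\le n^2$ and $C_1r\log v\le k$. A *corner* is a pair of thresholds, for two different properties, occurring in one test. There are at most $\bar m$ thresholds and at most $\bar m$ corners.

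We restrict the properties one at a time. For property $i$, consider $d$ multisets of numbers: its thresholds, and, for each $j\ne i$, the $i$th values of the surviving $(i,j)$-corners. Cutting at their quantiles gives at most $dg+1$ intervals $[\alpha,\beta)$, each containing in its interior at most a $1/g$ fraction of every multiset. Keep the interval with the most surviving compounds. Discard the other compounds, and the corners whose $i$th value is not in its interior.

The result is a box with at least $n/(dg+1)^d$ compounds. Each family of corners has been reduced twice, so at most $\bar m/g^2\le r$ corners survive. Each property has at most $v-1$ thresholds in the interior of its interval. These thresholds label each compound of the box by a tuple in $[v]^d$.

On the box, a test without a surviving corner depends on at most one coordinate of the label. Let $\Psi$ consist of the other tests, padded with zero rows. A vector as in Lemma 5.1 would be a $k$-sparse vector in the kernel of $A$. So the box has too few compounds for that lemma to apply, and

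$$n\le(dg+1)^d\,C_1r(v/r)^{d/2}\log v=O\big(k(m/r)^{3d/4}\big).$$

This gives the first bound. If $s=1$ there are no corners. We then apply Lemma 5.1 to all the compounds, with $v=m+1$, and get $n=O(k(m/r)^{d/2})$. ∎

**Theorem 5.3.** Fix $d\ge2$, $s_\cap\ge2$, $s_\cup\ge1$ and $\rho$. For random properties and every $1\le k\le n$, w.h.p.

$$m^*=\tilde\Theta\Big((kn^2)^{1/(d+1)}+k\,(n/k)^{4/(3d)}\Big).$$

**Proof.** Combine Theorems 4.1, 5.1 and 5.2. When $k=O(\log n)$, the second term exceeds the first by at most a polylogarithmic factor, because $4/(3d)\le2/(d+1)$. So Theorem 5.1 suffices in that range. ∎

### 5.3 Comparison with Yes/No Tests

The following consequence of the standard private-subset argument for cover-free families [4] explains our use of quantitative outcomes.

**Proposition 5.1.** Let $h=\lceil\log n\rceil+1$ and $k>h^d$. For any property vectors, identifying every set of at most $k$ reactive compounds by non-adaptive yes/no tests requires at least $n/(s_\cup(2h)^d)$ tests.

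**Proof.** Replace the property values by their ranks. Each test is a union of at most $s_\cup(2h)^d$ dyadic boxes, which we call *pieces*. A compound $c$ lies in at most $h^d$ distinct pieces.

Suppose that each of them contains another compound. Choose one from each to form a set $R$. Then $R$ and $R\cup\{c\}$ have at most $k$ members and give the same outcomes. Hence every compound is alone in some piece, and there are at least $n$ pieces. ∎

## 6 Conclusions

For a fixed number $d\ge2$ of random properties and noiseless quantitative assays, we determined the number of mask-based tests up to polylogarithmic factors at every sparsity. Close pairs of compounds set the cost for small $k$, and crowded cells set it for large $k$. Intersections of two masks match both bounds.

Several questions remain. For $k<n^{2/(3d+2)}$ and $d\ge3$, we do not know how much is gained by choosing the permutations. We also do not know whether the exceptional compounds can be found in polynomial time. For laboratory use, the main question is whether a comparable number of tests gives stable recovery under measurement noise and imprecise thresholds.
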